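\documentclass[12pt]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand\C{\mathbb{C}}
\newcommand\R{\mathbb{R}}

\theoremstyle{plain}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Lemma}[Theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{Example}[Theorem]{Example}
\newtheorem{Remark}[Theorem]{Remark}

\begin{document}
\title[Common divisors and 1D phase retrieval]{Common divisors and the incidence variety of one-dimensional phase retrieval}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A theorem of Edidin describes the pairs of signals in $\C^{N+1}$, taken up to phase, whose Fourier intensities agree. They form $N+1$ connected irreducible components, and the $k$-th component covers the space of signals with degree $\binom Nk$. We give a short proof that uses no auxiliary covering space, group quotient or invariant theory. The components are parametrized by pairs of polynomials, and greatest common divisors generically invert the parametrization.

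As complements, we find equations for the Zariski closures of the components and recover Edidin's uniqueness theorem for the root covering.
\end{abstract}

\maketitle

\section{Introduction}

Identify a signal $(x_0,\dots,x_N)\in\C^{N+1}$ with the polynomial $p(z)=\sum x_nz^n$. Its Fourier transform is the restriction of $p$ to the unit circle $S^1$, and phase retrieval is the problem of finding $p$ from the Fourier intensity $|p|^2$ on $S^1$. The intensity does not change if we multiply $p$ by a \emph{phase}, that is, a constant of modulus one. Nor does it change if we replace $p$ by the polynomial $p^*$ whose coefficients are those of $p$ conjugated and reversed. These operations generate the \emph{trivial ambiguities}. Further ambiguities arise when only one factor of $p$ is reversed, so that $fg$ is replaced by $fg^*$.

\begin{Example}
Let $p=(2+z)(3+z)$. Reversing no factor gives the signal $(6,5,1)$, reversing one factor gives $(3,7,2)$ or $(2,7,3)$, and reversing both gives $(1,5,6)$. All four signals have intensity $62+70\cos\theta+12\cos2\theta$ at $z=e^{i\theta}$.
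\end{Example}

It is classical that every ambiguity has this form. In terms of roots this goes back to Fej\'er \cite{Fej}. The formulation with two factors appears in the work of Rosenblatt and Seymour on homometric sets \cite{RS} and, for signals, in that of Beinert and Plonka \cite[Theorem 2.3]{BP}. See \cite{BE} for a survey.

Edidin \cite{Edi} determined how the ambiguities fit together as the signal moves. His main result \cite[Theorem 4.1]{Edi} says that the \emph{incidence variety} $I$ of pairs with equal intensity has connected irreducible components $I_0,\dots,I_N$, and that $I_k$ is a finite cover of degree $\binom Nk$ of the space of signals modulo phase. His proof, the only one we know, first constructs a \emph{root covering} of degree $N!$ and proves a uniqueness theorem there for a larger group of ambiguities. It then lifts $I$ to a set with $2^N$ components, decides which of them have the same image, and obtains the degrees from quotients by $S_k\times S_{N-k}$. Afterwards he deduces that each component is the image of a map $(f,g)\mapsto(fg,fg^*)$ \cite[Theorem 4.8]{Edi}.

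We prove the theorem (Theorem \ref{thm.main}) by starting from this map. The point is that a generic pair $(p,q)=(fg,fg^*)$ remembers its factors:
\[
f=\gcd(p,q),\qquad g=\gcd(p,q^*).
\]
This one observation both separates the components and computes their degrees, and none of the constructions above is needed. The proof is complete at the end of Section \ref{sec.main}. Section \ref{sec.comp} adds equations for the Zariski closures of the $I_k$ (Proposition \ref{prop.closure}) and derives the uniqueness theorem on the root covering (Corollary \ref{cor.root}).

Common divisors are a familiar tool in this subject. For instance, Usevich, Flamant, Clausel and Brie \cite{UFCB} use them to list the factorizations of a fixed auto-correlation matrix polynomial. There is also a complex counterpart of the decomposition. If $p^*$ and $q^*$ are treated as independent unknowns, then $pp^*=qq^*$ says that a $2\times2$ matrix polynomial of degree at most $N$ is singular. By a special case of a theorem of Dmytryshyn and Dopico \cite[Theorem 3.2]{DD}, such matrices fall into $N+1$ closed families. We use neither result.

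\subsection{Notation.}
Fix $N\ge1$. Let $P_n$ be the set of complex polynomials of degree exactly $n$ with non-zero constant term. It is a connected open subset of $\C^{n+1}$. As in \cite{Edi}, signals have full support, so they are the elements of $P_N$. For $p\in P_n$ put
\[
p^*(z)=z^n\,\overline{p(1/\bar z)}\in P_n .
\]
The map $p\mapsto p^*$ is real linear in the coefficients, $p^{**}=p$, and $(fg)^*=f^*g^*$. On $S^1$ we have $pp^*=z^n|p|^2$. Hence $p,q\in P_N$ have the same intensity exactly when $pp^*=qq^*$.

We represent $p\in P_N$ modulo phase by $[p]=\overline{p(0)}\,p/|p(0)|$, which is a real analytic and semi-algebraic function of $p$. The space of signals modulo phase is then
\[
X=\{p\in P_N: p(0)>0\}=\R_{>0}\times\C^{N-1}\times\C^\times .
\]
Identities involving a gcd hold up to a non-zero constant.

\section{Background on real algebraic sets}

\subsection{Irreducible sets and finite covers}
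We use the definitions of \cite[Section 2]{Edi}. The Zariski closed subsets of $X\times X$ are the zero sets of real polynomials in the real and imaginary parts of the coefficients. Topological terms without the word ``Zariski'' refer to the Euclidean topology. A non-empty subset is \emph{irreducible} if a product of two polynomials vanishes on it only when one of the factors does; equivalently, its Zariski closure is irreducible.

A continuous map between connected, locally connected Hausdorff spaces is a \emph{finite cover} if it is open, closed, and has finite non-empty fibers. Its \emph{degree} is the supremum of the sizes of the fibers.

Semi-algebraic maps take semi-algebraic sets to semi-algebraic sets \cite[Proposition 2.2.7]{BCR}. A semi-algebraic set has finitely many connected components \cite[Theorem 2.4.5]{BCR}. Applying this to its intersections with balls shows that it is locally connected.

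\subsection{Common divisors}\label{sec.sylvester}
We recall Sylvester's criterion. Let $p,q\in P_N$ and $f=\gcd(p,q)$. On pairs of polynomials of degree less than $N$, the linear map $(u,v)\mapsto up-vq$ has kernel
\[
\{(wq/f,\;wp/f):\deg w<\deg f\},
\]
which has dimension $\deg f$. So the condition $\deg\gcd(p,q)\ge r$ is expressed by the vanishing of minors, and is Zariski closed.

\section{The components of the incidence variety}\label{sec.main}

The incidence variety is the Zariski closed set
\[
I=\{(p,q)\in X\times X: pp^*=qq^*\}.
\]
Let $\pi\colon I\to X$ be the first projection. For $0\le k\le N$, let $I_k$ be the image of
\[
\psi_k\colon P_{N-k}\times P_k\to X\times X,\qquad \psi_k(f,g)=([fg],[fg^*]).
\]
Since $|g^*|=|g|$ on $S^1$, we have $I_k\subset I$.

\begin{Theorem}[{Edidin \cite[Theorem 4.1]{Edi}}]\label{thm.main}\leavevmode
\begin{enumerate}
\item[(i)] $I=I_0\cup\dots\cup I_N$. Each $I_k$ is semi-algebraic, connected and irreducible, and none lies in the Zariski closure of another. In particular, $I$ has exactly $N+1$ irreducible components.
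\item[(ii)] $I_k$ is closed in $I$, and $\pi\colon I_k\to X$ is a finite cover of degree $\binom Nk$.
\item[(iii)] $\pi\colon I\to X$ is a finite cover of degree $2^N$. It restricts to semi-algebraic isomorphisms $I_0\to X$ and $I_N\to X$.
\item[(iv)] The involution $(p,q)\mapsto(p,[q^*])$ of $I$ exchanges $I_k$ and $I_{N-k}$.
\item[(v)] If $(p,q)\in I_k\smallsetminus(I_0\cup I_N)$, then $p$ and $q$ are not related by a trivial ambiguity.
\end{enumerate}
\end{Theorem}

\begin{Remark}
By formula \eqref{eq.fiber} below, $I_k$ consists of the pairs in $I$ for which $q$ arises from $p$ by reflecting $k$ roots in $S^1$. So these are the sets called $I_k$ in the proof of \cite[Theorem 4.1]{Edi}. They need not be Zariski closed, and the irreducible components in the strict sense are their Zariski closures. We describe those in Section \ref{sec.closure}.
\end{Remark}

\subsection{Recovering the factors}
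The first lemma is the classical factorization \cite{RS,BP}.

\begin{Lemma}\label{lem.factor}
Let $(p,q)\in I$, and write $p=fg$ with $f=\gcd(p,q)$. Then $q=[fg^*]$.
\end{Lemma}
\begin{proof}
Write $q=fh$. Cancelling $ff^*$ from $pp^*=qq^*$ gives $gg^*=hh^*$. Since $h$ is coprime to $g$, it divides $g^*$. The degrees agree, so $h=cg^*$ for a constant $c$, and $gg^*=hh^*$ forces $|c|=1$.
\end{proof}

Now put
\[
Z_k=\{(p,q)\in I:\ \deg\gcd(p,q)\ge N-k,\ \ \deg\gcd(p,q^*)\ge k\}.
\]
This set is Zariski closed by Section \ref{sec.sylvester}.

\begin{Lemma}\label{lem.gcd}
Let $(p,q)=\psi_k(f,g)$. Then $(p,q)\in Z_k$. If $p$ is coprime to $p^*$, then $f=\gcd(p,q)$, $g=\gcd(p,q^*)$, and $(p,q)\notin Z_j$ for $j\ne k$.
\end{Lemma}
\begin{proof}
Up to phases, $p=fg$, $q=fg^*$ and $q^*=f^*g$. Therefore
\begin{equation}\label{eq.gcd}
\gcd(p,q)=f\cdot\gcd(g,g^*),\qquad \gcd(p,q^*)=g\cdot\gcd(f,f^*),
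\end{equation}
and $(p,q)\in Z_k$. If $fg$ is coprime to $f^*g^*$, then $\gcd(g,g^*)=\gcd(f,f^*)=1$. In that case membership in $Z_j$ means that $N-k\ge N-j$ and $k\ge j$, that is, $j=k$.
\end{proof}

\subsection{Proof of Theorem \ref{thm.main}}
We use one test signal, $p_0=1+2z^N$. Its roots are simple, and it is coprime to $p_0^*=2+z^N$.

\medskip

(i) The $I_k$ cover $I$ by Lemma \ref{lem.factor}. The map $\psi_k$ is semi-algebraic and real analytic on a connected open set, so $I_k$ is semi-algebraic and connected. If a product $AB$ of polynomials vanishes on $I_k$, then by the identity theorem one of the analytic functions $A\circ\psi_k$, $B\circ\psi_k$ is zero. Hence $I_k$ is irreducible.

Any factor of $p_0$ of degree $k$ gives a point of $I_k$ over $p_0$. By Lemma \ref{lem.gcd}, for $j\ne k$ this point lies outside the Zariski closed set $Z_j\supset I_j$. So $I_k$ is not contained in the Zariski closure of $I_j$.

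\medskip

(ii) Write $p\in X$ as $a\prod_{i=1}^N(z-\beta_i)$. The fiber of $I_k$ over $p$ consists of the pairs $(p,[pg^*/g])$, where $g$ is a factor of $p$ of degree $k$. Rescaling $g$ changes $g^*/g$ only by a phase, so we may take $g=\prod_{i\in S}(z-\beta_i)$. Thus the fiber consists of the pairs $(p,p_S)$ with $S\subset\{1,\dots,N\}$ and $|S|=k$, where
\begin{equation}\label{eq.fiber}
p_S=\Bigl[\,a\prod_{i\notin S}(z-\beta_i)\prod_{i\in S}(1-\overline{\beta_i}z)\Bigr].
\end{equation}
It is non-empty and has at most $\binom Nk$ points. It has exactly $\binom Nk$ points if $p$, like $p_0$, has simple roots and is coprime to $p^*$, because then Lemma \ref{lem.gcd} recovers $g$, and hence $S$, from $(p,p_S)$.

Now let $p^{(m)}\to p$ in $X$. The leading coefficients have a non-zero limit, so the roots of the $p^{(m)}$ are bounded. Number these roots and pass to a subsequence along which they converge. The limits list the roots of $p$, and \eqref{eq.fiber} gives
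\[
(p^{(m)},p^{(m)}_S)\longrightarrow(p,p_S)\qquad\text{for every }S.
\]
There are finitely many $S$, so any sequence in $I_k$ lying over the $p^{(m)}$ has a subsequence converging in $I_k$. This shows that $I_k$ is closed and that $\pi\colon I_k\to X$ is a closed map. Also, if $U\subset I_k$ is open and $p\in\pi(U)$, then $U$ contains some $(p,p_S)$ with $|S|=k$, so some $p^{(m)}$ lies in $\pi(U)$. Thus no sequence outside $\pi(U)$ converges to $p$, and $\pi(U)$ is open.

\medskip

(iii) If $|\beta|=1$, then $1-\bar\beta z=-\bar\beta(z-\beta)$. So for $p=1+z^N$ every $p_S$ equals $p$. The $I_k$ therefore have a common point, and $I$ is connected. The proof of (ii), with all subsets $S$ allowed, now shows that $I\to X$ is a finite cover of degree $2^N$. By \eqref{eq.fiber}, $I_0$ and $I_N$ are the graphs of the continuous semi-algebraic maps $p\mapsto p$ and $p\mapsto[p^*]$.

\medskip

(iv) Since $(fg^*)^*=gf^*$, the involution takes $\psi_k(f,g)$ to $\psi_{N-k}(g,f)$.

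\medskip

(v) If $p,q\in X$ are related by a trivial ambiguity, then $q=p$ or $q=[p^*]$. So $(p,q)$ lies in $I_0$ or in $I_N$. \qed

\section{Zariski closures and the root covering}\label{sec.comp}

\subsection{Equations for the Zariski closures}\label{sec.closure}
The next result shows that the Zariski closure of $I_k$ is also connected and finite over $X$, with generic fiber of size $\binom Nk$.

\begin{Proposition}\label{prop.closure}
The Zariski closure of $I_k$ in $X\times X$ is $Z_k$, and $Z_k$ is connected. The projection $Z_k\to X$ is closed and has finite non-empty fibers. Over any $p$ coprime to $p^*$, the fibers of $Z_k$ and $I_k$ coincide.
\end{Proposition}
\begin{proof}
Since $Z_k$ is closed and $I_k\subset Z_k\subset I$, the last two sentences follow from Theorem \ref{thm.main} and Lemma \ref{lem.gcd}.

Let $(p,q)\in Z_k$. By Lemma \ref{lem.factor}, $(p,q)=\psi_j(F,g)$ with $F=\gcd(p,q)$. Put $s=\gcd(F,F^*)$ and $m=\deg s$. The definition of $Z_k$ and \eqref{eq.gcd} give $j\le k\le j+m$. If $m=0$, then $(p,q)\in I_k$, so assume $m\ge1$. Since $s^*$ also divides $F$ and $F^*$, we have $s^*=cs$ with $|c|=1$. After multiplying $s$ by a square root of $c$, we may assume $s^*=s$. Write $F=fs$.

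The set $H=\{t\in P_m:t^*=t\}$ is a real vector space with the codimension two subspace $t(0)=0$ removed, so it is connected. Consider the real analytic map
\[
\gamma\colon H\to I,\qquad\gamma(t)=([ftg],[ftg^*]).
\]
We have $\gamma(s)=(p,q)$, and the common divisors $ft$ and $tg$ show that $\gamma(H)\subset Z_k$.

Suppose that $t\in H$ is close to $1+z^m$. The real function $e^{-im\theta/2}t(e^{i\theta})$ is then close to $2\cos(m\theta/2)$, so it changes sign $m$ times on $(0,2\pi)$. Hence all roots of $t$ lie on $S^1$. Factor $t=t_1t_2$ with $\deg t_2=k-j$. Then $t_2^*$ equals $t_2$ up to a phase, so $\gamma(t)=\psi_k(ft_1,t_2g)\in I_k$.

Thus $\gamma$ maps a non-empty open subset of $H$ into $I_k$. By the identity theorem, a polynomial that vanishes on $I_k$ vanishes on $\gamma(H)$, and in particular at $(p,q)$. Moreover, the connected set $\gamma(H)\subset Z_k$ joins $(p,q)$ to the connected set $I_k$.
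\end{proof}

\begin{Example}
Let $N=2$ and $p=(2-z)(1-2z)$. Since $p^*=p$, we have $(p,p)\in Z_1$. On the other hand, $(p,q)\in I_1$ exactly when $q=(2-z)^2$ or $q=(1-2z)^2$. So $I_1\ne Z_1$, and this fiber of $Z_1$ has three points. With degree defined as the largest size of a fiber, Theorem \ref{thm.main}(ii) would therefore be false for the Zariski closures.
\end{Example}

\subsection{Uniqueness on the root covering}
Edidin's root covering is the map
\[
\Phi\colon(\C^\times)^{N+1}\to P_N,\qquad \Phi(a,\beta_1,\dots,\beta_N)=a\prod_{i=1}^N(z-\beta_i).
\]
Let $G$ be the group of transformations of $(\C^\times)^{N+1}$ generated by multiplication of $a$ by phases, permutations of the $\beta_i$, and the involutions $\sigma_i$ that replace $(a,\beta_i)$ by $(|\beta_i|a,\,1/\overline{\beta_i})$.

\begin{Corollary}[{\cite[Theorems 3.3 and 3.6]{Edi}}]\label{cor.root}
The signals $\Phi(u)$ and $\Phi(v)$ have the same Fourier intensity if and only if $v\in Gu$.
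\end{Corollary}
\begin{proof}
Two tuples have the same value of $[\Phi]$ exactly when they differ by a phase and a permutation. Let $p=[\Phi(u)]$. Since $1-\bar\beta z=-\bar\beta(z-1/\bar\beta)$, applying to $u$ the $\sigma_i$ with $i\in S$ changes $[\Phi(u)]$ into $p_S$. By Theorem \ref{thm.main}(i) and \eqref{eq.fiber}, the $p_S$ are precisely the elements of $X$ with the same intensity as $p$.
\end{proof}

\begin{Remark}
We do not reprove the application to generic uniqueness on a subvariety $W\subset X$ in \cite[Theorem 5.1]{Edi}. As stated there, it needs a stronger hypothesis. Indeed, for $W=X$ and $N\ge2$, the signal $1+z^N$ has no non-trivial ambiguities, while a generic signal has some.
\end{Remark}

\end{document}
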